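# Stronger Signals, Zero Power: The Phase Diagram of the Sparse Projection Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse projection regression (SPReM) test estimates a direction by $L_1$ penalization, projects a high-dimensional response onto it, and calibrates the resulting Wald statistic by the wild bootstrap. We ask whether a stronger signal makes this test more likely to reject. For Gaussian errors with an unknown bandable covariance matrix, we prove that the bootstrap is valid and derive the limiting power. As sparse signals grow, the power can move from the nominal level to one, then to zero, and then back to one. The collapse occurs when the signals reach half the penalty level, exactly where ordinary thresholding tests are best tuned. The power can tend to zero even when the optimal direction is consistently estimated. For independent responses and a fixed penalty, the test is asymptotically unbiased if and only if the penalty is at most $0.925\ldots$ standard errors. Two statistics computed from the same fit remove the collapse.

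**Keywords:** detection boundary; heritability ratio; lasso; non-monotone power; projection regression; wild bootstrap

## 1 Introduction

Imaging genetics often requires testing whether one covariate affects any of a large number of correlated responses. We consider the model

$$\mathbf Y=\mathbf{XB}+\mathbf E,\qquad H_0:\mathbf{CB}=0,\tag{1}$$

where $\mathbf Y$ is $n\times q$, $\mathbf X$ is $n\times p$, $\mathbf C\ne0$ is $1\times p$, and the rows of $\mathbf E$ are independent $N(0,\Sigma)$. Here $p$ is fixed and $q$ may exceed $n$. The two-sample problem is a special case.

The SPReM test of Sun, Zhu, Liu and Ibrahim (2015) chooses a sparse direction with a large estimated heritability ratio and tests the projected response on the same data. Its authors give convergence rates for the direction and examine size and power by simulation. When $\Sigma$ is known, the statistic runs from Hotelling's statistic at zero penalty to the largest squared marginal score at the largest penalty. Both ends give unbiased tests, so one would expect the same in between.

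Three lines of work are closest to this question. First, projection tests with sample splitting have an explicit power theory (Liu, Yu and Li, 2022), which rests on the independence of the direction and the test sample. Second, the detection boundary for sparse means (Ingster, 1997; Donoho and Jin, 2004) has been studied under dependence by Hall and Jin (2010) and Zhong, Chen and Xu (2013). The latter obtain normal limits for sums of thresholded marginal scores, which increase with every absolute score. Third, Koning (2019) maximizes the projected statistic over a fixed cone, and Han, Sen and Shen (2022) derive power formulas for likelihood ratio tests over a fixed convex set, including examples with vanishing power. For a zero null, a known covariance and a symmetric set, however, these statistics are convex and even, and therefore give unbiased tests. To our knowledge, neither the null limit nor the power of the penalized, same-sample statistic has been derived when noise variables enter the fit.

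This paper derives both, with the estimated covariance, the sandwich variance and the wild bootstrap all taken into account. The power is far from monotone. Unlike the effect of Hauck and Donner (1977), the failure persists in a linear Gaussian model with known variance. Our main tool is a localization argument that reduces the correlated lasso to coordinatewise thresholding without any incoherence condition.

Section 2 describes the test and two companion statistics. Section 3 contains the main results and Section 4 illustrates them. Section 5 discusses their scope, and Section 6 gives the assumptions and proofs.

## 2 Sparse Projection Test

### 2.1 Model Setup and Test Procedure

Let $\varsigma^2=\mathbf C(\mathbf X^T\mathbf X)^{-1}\mathbf C^T$, and define the unit vector $d=\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf C^T/\varsigma$. Let $P$ be the hat matrix, so that $P_0=P-dd^T$ is the hat matrix under $H_0$. The vector of marginal scores is

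$$z=\mathbf Y^Td=m+\xi,\qquad m=(\mathbf{CB})^T/\varsigma,\qquad \xi\sim N(0,\Sigma).$$

The generalized heritability ratio of a direction $w$ is proportional to $(w^Tm)^2/w^T\Sigma w$. This is maximized by $\theta=\Sigma^{-1}m$, with maximum $h=\theta^T\Sigma\theta$.

For known $\Sigma$, the sparse unit rank projection is

$$w(z)=\arg\max_w\{2w^Tz-w^T\Sigma w-2\lambda\|w\|_1\}.\tag{2}$$

Thus $\lambda$ is measured in standard errors, and the penalty of Sun et al. (2015) is $\varsigma\lambda$. Let $\hat w$ solve (2) with $\Sigma$ replaced by $\tilde\Sigma$, the banded version of $n^{-1}\mathbf Y^T(I-P)\mathbf Y$ (Bickel and Levina, 2008). The SPReM statistic is

$$T_n=\frac{(\hat w^Tz)^2}{\|G(I-P_0)\mathbf Y\hat w\|_2^2},\qquad G=\operatorname{diag}\{d_i/(1-P_{ii})\}.$$

We set $\hat w=0$ if $\tilde\Sigma$ is not positive definite, and $0/0=0$.

The wild bootstrap repeats the whole calculation on $\mathbf Y^*=P_0\mathbf Y+D(I-P_0)\mathbf Y$, where $D$ is diagonal with independent uniform signs. At level $\alpha\in(0,1)$, the test rejects when $\Pr(T_n^*\ge T_n\mid\mathbf Y)\le\alpha$.

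### 2.2 Two Companion Statistics

With $w=w(z)$, define

$$L(z)=\|w\|_1,\quad Q(z)=w^T\Sigma w,\quad A(z)=w^Tz,\quad T(z)=A(z)^2/Q(z).$$

The Karush–Kuhn–Tucker (KKT) conditions give $A=Q+\lambda L$. The sample versions $A_n=\hat w^Tz$ and $Q_n=\hat w^T\tilde\Sigma\hat w$ can be bootstrapped in the same way as $T_n$.

**Proposition 2.1** *Let $\Sigma$ be positive definite and $V_\lambda=\max\{w^Tz-\lambda\|w\|_1:w^T\Sigma w\le1\}$. Then $Q=V_\lambda^2$ and, for $0<\lambda<\|z\|_\infty$,*

$$T^{1/2}=V_\lambda-\lambda\,\partial_\lambda V_\lambda.\tag{3}$$

*For every $m$ and $x$, the probability $\Pr\{Q(\xi+tm)>x\}$ is nondecreasing in $t\ge0$.*

The optimal value of the penalized problem therefore has monotone power in every dimension. The SPReM statistic also depends on the slope of that value in $\lambda$.

## 3 Asymptotic Theory

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $t_\alpha=\Phi^{-1}(1-\alpha)$. Except in Theorem 3.6, we impose Assumptions A1–A3 of Section 6, let $q\to\infty$, and take

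$$\lambda=\sqrt{2\tau\log q},\quad 0<\tau<1,\qquad N=2q\bar\Phi(\lambda)=q^{1-\tau+o(1)}.$$

Here $N$ is the expected number of null scores exceeding $\lambda$ in absolute value. For $\tau>1$ the null fit is zero with probability tending to one.

**Theorem 3.1** *Let $T_0=\{\mathbb EA(\xi)\}^2/\mathbb EQ(\xi)$. Then $T_0\sim\lambda^2N/2$, and under $H_0$*

$$\sqrt{N/2}\,(T_n/T_0-1)\to N(0,1)$$

*in distribution. The bootstrap tests based on $T_n$, $A_n$ and $Q_n$ all have limiting size $\alpha$.*

We turn to the usual rare and weak alternatives. Fix $\beta\in(1/2,1)$, $r>0$ and $\delta>0$. Suppose that $\theta$ has $s=q^{1-\beta+o(1)}$ nonzero entries, each equal to $\pm\mu$ with $\mu=\sqrt{2r\log q}$, at positions at least $q^\delta$ apart. A uniformly random support has this separation with probability tending to one if $\delta<2\beta-1$. Put

$$M=s\bar\Phi(\lambda-\mu)=q^{e+o(1)},\qquad e=1-\beta-(\sqrt\tau-\sqrt r)_+^2.$$

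Thus $M$ measures the number of signal scores exceeding $\lambda$. For $r<\tau$, let $\kappa=\lambda/(\lambda-\mu)$.

**Theorem 3.2** *Under these alternatives, the power of the SPReM test tends to*

- *(a) $\alpha$, if $e<(1-\tau)/2$;*
- *(b) $1$, if $(1-\tau)/2<e<1-\tau$ and $r<\tau/4$;*
- *(c) $0$, if $(1-\tau)/2<e<1-\tau$ and $r>\tau/4$;*
- *(d) $1$, if $e>1-\tau$.*

*If $r<\tau$ and $M/\sqrt N\to\omega\in(0,\infty)$, the power tends to*

$$\Phi\{-t_\alpha+\omega\kappa(2-\kappa)/\sqrt2\}.\tag{4}$$

None of these limits depends on $\Sigma$.

**Corollary 3.3**

- *(i) If $2\beta-1<\tau<4\beta/3$, the power tends to zero on a nonempty open interval of $r$. If $\tau<2\beta-1$, it tends to $\alpha$ for every $r$.*
- *(ii) If $3\tau/4<\beta<\min(\tau,1/2+\tau/4)$, the limiting power takes the values $\alpha,1,0,1$ on four consecutive intervals of $r$.*
- *(iii) If $\beta<2/3$ and $\tau=4\beta-2$, the power tends to $\alpha$ for $r<\beta-1/2$ and to zero for every $r>\beta-1/2$.*

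In part (iii), $r=\beta-1/2$ is the detection boundary for independent responses, and $\tau=4\beta-2$ is the threshold that attains it. At that tuning, SPReM has zero limiting power throughout the detectable region.

**Remark** The exponent of $M/\sqrt N$ is largest at $\lambda=2\mu$, which is also where the shift in (4) changes sign. Identity (3) suggests why: the statistic responds to the slope of the evidence in $\lambda$, and the slope changes sign where the evidence peaks.

It is natural to hope that the problem disappears once the direction is well estimated. The next theorem shows that it does not. It needs no separation of the signals and covers a single large effect.

**Theorem 3.4** *Suppose that $\theta\ne0$, $\lambda\|\theta\|_1=o(h)$ and $h=O(\lambda^2N)$.*

- *(a) If $\lambda^2h/\sqrt{8N}\to\omega<\infty$, the power tends to $\Phi(-t_\alpha-\omega)$.*
- *(b) If $\lambda^2h/\sqrt N\to\infty$ and $\limsup 2h/(\lambda^2N)<1$, the power tends to $0$.*
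- *(c) If $\liminf 2h/(\lambda^2N)>1$, the power tends to $1$.*

*If $\lambda^2h/N\to\infty$, then $\|\hat w-\theta\|_2/\|\theta\|_2\to0$ in probability.*

For example, take $\theta=(\sqrt N,0,\dots,0)^T$. Then $\hat w$ attains a fraction $1-o_p(1)$ of the optimal heritability ratio, yet the power tends to zero. If $\tau<1/2$, the known-covariance tests at both ends of the penalty path have power tending to one against this alternative.

The companion statistics do not collapse.

**Theorem 3.5** *In the setting of Theorem 3.2, the bootstrap tests based on $A_n$ and $Q_n$ have limiting power $\alpha$ if $e<(1-\tau)/2$ and $1$ if $e>(1-\tau)/2$. In the setting of (4), their limiting powers are, respectively,*

$$\Phi(-t_\alpha+\omega\kappa/\sqrt2)\quad\text{and}\quad\Phi(-t_\alpha+\omega\kappa^2/\sqrt6).$$

*In parts (b) and (c) of Theorem 3.4, the test based on $Q_n$ has power tending to one.*

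Since $\kappa>1$, dropping the denominator of $T_n$ strictly improves (4), even where SPReM has power above its level.

Finally we consider fixed penalties and other thresholding rules. Let $\Sigma=I$ be known. For a fixed function $\eta$, consider the test that rejects when

$$T^\eta=\Big\{\sum_jz_j\eta(z_j)\Big\}^2\Big/\sum_j\eta(z_j)^2$$

exceeds its null upper $\alpha$ quantile. SPReM corresponds to soft thresholding, $\eta_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$.

**Theorem 3.6**

- *(i) Let $\lambda_*\approx0.925$ be the unique positive root of $(1+2\lambda^2)\bar\Phi(\lambda)=2\lambda\phi(\lambda)$. For $\eta=\eta_\lambda$, the infimum of the power over $\theta\in\mathbb R^q$ tends to $\alpha$ if $\lambda\le\lambda_*$ and to $0$ if $\lambda>\lambda_*$.*
- *(ii) Let $\eta$ be odd, nondecreasing, $K_\eta$-Lipschitz and zero on $[-\lambda,\lambda]$, with $\eta(x)/x\to1$ as $x\to\infty$. If $\lambda^2>4K_\eta$, the infimum of the power tends to $0$.*

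By (i), asymptotic unbiasedness requires retaining at least about 35% of the null responses. Part (ii) covers the SCAD rule of Fan and Li (2001), with its usual parameter 3.7, once $\lambda\ge2.53$.

## 4 Numerical Examples

The following numbers are evaluations of formulas, not simulations.

### 4.1 One Large Effect

Let $\Sigma=I$, $q=10^5$ and $\lambda=3$. The null responses contribute on average $270.0$ to $A$ and $40.7$ to $Q$. The delta method gives $T$ a null standard deviation of about 130. Holding the null contributions at their means and varying one score gives the following.

| $z_1$ | 0 | 6 | 10 | 20 | 30 | 40 |
|---|---|---|---|---|---|---|
| $T$ | 1791 | 1669 | 1289 | 1129 | 1515 | 2172 |
| $Q$ | 41 | 50 | 90 | 330 | 770 | 1410 |

A score of twenty standard errors moves $T$ about five standard deviations below its null center.

### 4.2 Many Weak Effects

Let $\beta=0.65$ and $\tau=0.8$. Theorems 3.2 and 3.5 give the following limiting powers, with endpoints rounded.

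| $r$ | $(0,0.156)$ | $(0.156,0.2)$ | $(0.2,0.257)$ | $(0.257,\infty)$ |
|---|---|---|---|---|
| $T_n$ | $\alpha$ | 1 | 0 | 1 |
| $A_n$, $Q_n$ | $\alpha$ | 1 | 1 | 1 |

## 5 Discussion

Correct size and a consistent direction do not make a sparse projection test powerful. Under the null, $T_n$ is large because the fit spreads its weight over many noise scores just above $\lambda$. A real effect draws weight away from them, and this can cost more than the effect contributes.

Our results concern Gaussian errors, a rank-one contrast and a deterministic penalty. They do not affect the data analysis of Sun et al. (2015), which uses the largest penalty. Those authors also propose choosing $\lambda$ to maximize the rejection rate. We do not claim that this fails at the alternative used for tuning. Theorem 3.2 shows that a penalty that works for one effect size can have zero power against a larger one. Data-dependent penalties and higher-rank contrasts remain to be studied.

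## 6 Assumptions and Proofs

**Assumption A1.** The design is nonrandom with fixed full rank $p$, and $\max_iP_{ii}\le C_0/n$.

**Assumption A2.** The matrix $\Sigma=(\sigma_{ij})$ has unit diagonal and eigenvalues in $[\varepsilon_0,1/\varepsilon_0]$, where $0<\varepsilon_0<1$. For some $\nu>0$ and all $k>0$, $\max_j\sum_{i:|i-j|>k}|\sigma_{ij}|\le C_1k^{-\nu}$.

**Assumption A3.** The bandwidth of $\tilde\Sigma$ is of order $(n/\log q)^{1/(2\nu+2)}$, and $a_n=(\log q/n)^{\nu/(2\nu+2)}$ satisfies $Na_n\le q^{-\delta_0}$ for some $\delta_0>0$.

**Remark** A2 is the covariance class used by Sun et al. (2015), with unit variances. A3 allows $q$ to be any fixed power of $n$ when $\tau$ is close enough to one. It is used only in Lemma 6.5, so it is unnecessary for the known-covariance statistics with their exact critical values.

Below, $c$ and $C$ are positive constants that depend only on the fixed parameters and may change between occurrences. Inequalities hold for large $q$. We write $\tilde O_p(x)$ for a quantity that is $O_p(xq^\epsilon)$ for every $\epsilon>0$. Note that A2 gives $|\sigma_{ij}|\le1-\varepsilon_0$ for $i\ne j$.

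We use four standard inequalities.

- The Gaussian Poincaré inequality: $\operatorname{Var}f(\xi)\le\|\Sigma\|_2\,\mathbb E\|\nabla f(\xi)\|_2^2$.
- For standard Gaussian vectors $X,X'$ that are jointly Gaussian with cross-covariance $\rho I$, $|\operatorname{Corr}\{f(X),g(X')\}|\le|\rho|$ (Gebelein, 1941).
- For the same vectors, $\mathbb E|f(X)g(X')|\le\|f(X)\|_{L^{1+|\rho|}}\|g(X')\|_{L^{1+|\rho|}}$ (Nelson, 1973).
- A unit-variance sum of centered $R$-dependent variables $X_j$ is within $75(10R+1)^2\sum_j\mathbb E|X_j|^3$ of $N(0,1)$ in Kolmogorov distance (Chen and Shao, 2004).

**Proof of Proposition 2.1** The maximum in (2) equals $2A-Q-2\lambda L=Q$. Maximizing first over the scale of $w$ gives $Q=V_\lambda^2$. The maximizer is unique, so the envelope theorem gives $\partial_\lambda Q=-2L$ and $\nabla Q=2w$. Hence $V_\lambda-\lambda\partial_\lambda V_\lambda=(Q+\lambda L)/Q^{1/2}$, which is (3). Since $Q$ is convex and even, its sublevel sets are convex and symmetric. The centered Gaussian measure of such a set is nonincreasing as the set is shifted along a ray (Anderson, 1955). ∎

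**Proof of Theorem 3.1** By Lemma 6.3 and the delta method, $\sqrt N\{T(\xi)/T_0-1\}$ is asymptotically normal with variance $4\cdot2-4\cdot3+6=2$. Define the increasing function

$$Z(t)=\sqrt{2N}\,(1-\sqrt{T_0/t}).$$

Then $Z\{T(\xi)\}\to N(0,1)$. Since $a_n\sqrt{NT_0}\to0$, Lemma 6.5(i) gives

$$Z(T_n)=Z\{T(z)\}+o_p(1)\tag{5}$$

whenever $\Pr\{w(z)\ne0\}\to1$. This proves the null limit. By Lemma 6.5(ii), the bootstrap critical value on the $Z$ scale tends to $t_\alpha$ in probability. The same lemmas apply to $\sqrt{N/2}\{A_n/\mathbb EA(\xi)-1\}$ and $\sqrt{N/6}\{Q_n/\mathbb EQ(\xi)-1\}$. ∎

**Proof of Theorem 3.2** Put $x=A(z)/A(\xi)-1$ and $y=Q(z)/Q(\xi)-1$. Then

$$\Gamma:=\sqrt{N/2}\,\Big\{\frac{T(z)}{T(\xi)}-1\Big\}=\sqrt{N/2}\;\frac{2x+x^2-y}{1+y}.\tag{6}$$

If $\Gamma\to g\in[-\infty,\infty]$ in probability, then so does $Z\{T(z)\}-Z\{T(\xi)\}$. In all cases below $y\ge-o_p(1)$, so (5) applies. Lemma 6.5(ii) applies because $\|m\|_\infty=O(\mu)$. The power therefore tends to $\Phi(g-t_\alpha)$, and it remains to find $g$.

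By Lemmas 6.3 and 6.4, $x$ and $y$ are $\tilde O_p(q^e/N)$. This proves (a). When $e>0$, the same lemmas give, with $U=|\eta_\lambda(\xi_1+\mu)|$,

$$x=\frac{s\,\mathbb E(U^2+\lambda U)}{N}\{1+o_p(1)\},\qquad y=\frac{\lambda^2s\,\mathbb EU^2}{2N}\{1+o_p(1)\}.\tag{7}$$

Both leading factors are $q^{e-(1-\tau)+o(1)}$. In case (d), it follows that $x^2/(1+y)\to\infty$, so $g=\infty$.

For the other cases we use the Mills ratio relation

$$\mathbb E(\xi_1-t)_+^k\sim k!\,\bar\Phi(t)/t^k\qquad(t\to\infty).\tag{8}$$

If $r<\tau$, it gives $x\sim\kappa M/N$ and $y\sim\kappa^2M/N$ in probability. Substitution in (6) proves (4). If $r\ge\tau$, then $\mathbb EU^2/\mathbb EU\ge\mathbb EU\ge\phi(0)$, so $y/x\to\infty$.

In cases (b) and (c) we have $x,y\to0$ and $\sqrt Nx\to\infty$. Thus $g=\infty$ if $\lim y/x<2$ and $g=-\infty$ if $\lim y/x>2$. These conditions are $r<\tau/4$ and $r>\tau/4$. ∎

**Proof of Corollary 3.3** As a function of $r$, the exponent $e$ increases continuously from $1-\beta-\tau<(1-\tau)/2$ at $r=0$, through $1-\beta-\tau/4$ at $r=\tau/4$, to $1-\beta$ at $r=\tau$. It is constant thereafter. Comparing these values with $(1-\tau)/2$ and $1-\tau$ gives (i) and (ii). In (iii), $e=(1-\tau)/2$ at $r=\tau/4=\beta-1/2$, and $1-\beta<1-\tau$. ∎

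**Proof of Theorem 3.4** Since $h\le\|\theta\|_1^2=o(h^2)$, we have $h\to\infty$. Let $f(a)=2a^T\xi-a^T\Sigma a-2\lambda\|a\|_1$. At $w=\theta+a$, the objective in (2) is within $2\lambda\|\theta\|_1$ of $h+2\theta^T\xi+f(a)$. As $\theta^T\xi\sim N(0,h)$, maximizing gives $Q(z)-Q(\xi)=h\{1+o_p(1)\}$. Lemma 6.1 gives $\lambda|L(z)-L(\xi)|\le C\lambda\|\theta\|_1=o(h)$. Hence, in probability,

$$x\sim\frac hN,\qquad y\sim\frac{\lambda^2h}{2N},\qquad \Gamma=\sqrt{N/2}\,\frac{y}{1+y}\Big\{\frac{2h}{\lambda^2N}-1+o_p(1)\Big\}.$$

Lemma 6.5(ii) applies because $\|m\|_2^2\le h/\varepsilon_0$. Parts (a)–(c) follow as in the proof of Theorem 3.2.

Write $\|a\|_\Sigma^2=a^T\Sigma a$. Strong concavity gives $f\{w(\xi)\}-f(a)\ge\|a-w(\xi)\|_\Sigma^2$. At $a=w(z)-\theta$ the left side is at most $4\lambda\|\theta\|_1$. Thus

$$\|w(z)-\theta\|_\Sigma\le Q(\xi)^{1/2}+2(\lambda\|\theta\|_1)^{1/2},$$

which is $o_p(\sqrt h)$ when $\lambda^2h/N\to\infty$. Lemma 6.5(i) transfers this to $\hat w$. ∎

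**Proof of Theorem 3.5** Repeat the argument following (6), with $\Gamma$ replaced by $\sqrt{N/2}\,x$ for $A_n$ and by $\sqrt{N/6}\,y$ for $Q_n$. The values of $x$ and $y$ were found in the proofs of Theorems 3.2 and 3.4. ∎

**Proof of Theorem 3.6** Let $a=\mathbb E\xi_1\eta(\xi_1)$, $b=\mathbb E\eta(\xi_1)^2$ and $\chi=a/b$. Under the null, $T^\eta/q\to a^2/b$. Under $\theta=(\sqrt{tq},0,\dots,0)^T$, the limit is $(a+t)^2/(b+t)$. This is smaller whenever $0<t<b\chi(\chi-2)$. So the infimum of the power tends to zero if $\chi>2$.

For (ii), integration by parts and $\bar\Phi(x)\le\phi(x)/x$ give

$$b=4\int_\lambda^\infty\eta\eta'\bar\Phi\,dx\le\frac{4K_\eta}{\lambda^2}\int_\lambda^\infty x\eta\phi\,dx=\frac{2K_\eta a}{\lambda^2},$$

so $\chi>2$.

For (i), $a=2\bar\Phi(\lambda)$ and $b=2\{(1+\lambda^2)\bar\Phi(\lambda)-\lambda\phi(\lambda)\}$. Also $\chi=1-(\lambda/2)\partial_\lambda\log b$. The function $b(\lambda)=2\mathbb E(\xi_1-\lambda)_+^2$ is decreasing, and it is log-concave as a convolution of log-concave functions. Hence $\chi$ increases strictly from 1 to $\infty$, and $\chi=2$ exactly at $\lambda_*$.

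Now let $\chi\le2$, and write $T=(2\chi A-\chi^2Q)+(A-\chi Q)^2/Q$. The second term is nonnegative, and it is $O_p(1)$ under the null. The first term equals

$$\chi\sum_j\{2\lambda|\eta_\lambda(z_j)|+(2-\chi)\eta_\lambda(z_j)^2\}.$$

It is nondecreasing in each $|z_j|$, so it is stochastically smallest at $\theta=0$. There it is asymptotically normal on the scale $\sqrt q$, so it exceeds the critical value of $T$ with probability $\alpha+o(1)$. Thus the power is at least $\alpha+o(1)$ uniformly in $\theta$, and it is at most $\alpha$ at $\theta=0$. ∎

It remains to prove the lemmas. Let $u=\eta_\lambda(z)$ coordinatewise. For an index set $S$, let $J_S$ be $\Sigma_{SS}^{-1}$ padded with zeros. Put $\gamma=\min(\nu,1)/2$ and define the submultiplicative norm

$$\|F\|_{(\gamma)}=\max_i\sum_j|F_{ij}|(1+|i-j|)^\gamma.$$

The first lemma is a version of the decay of inverses due to Jaffard (1990), proved by the squaring argument of Brandenburg (1975).

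**Lemma 6.1** *There is a constant $K$ bounding $\|\Sigma\|_{(\gamma)}$, $\|J_S\|_{(\gamma)}$ and $\|\Sigma J_S\|_{(\gamma)}$ for all $S$. Moreover, $w(z)-w(z')=J(z-z')$, where $J$ is a convex combination of the $J_S$ over the supports met on the segment from $z'$ to $z$. Consequently, for $k=1,2,\infty$, the map $w$ is $K$-Lipschitz in $\|\cdot\|_k$ and $\|w\|_k\le K\|u\|_k$.*

**Proof** Summing the tail bound of A2 over dyadic ranges bounds $\|\Sigma\|_{(\gamma)}$.

Suppose that $\|F\|_2\le1$ and $\|F\|_{(\gamma)}\le x$ with $x\ge1$. Splitting a row at distance $x$ from the diagonal bounds its absolute sum by $\sqrt{2x+1}+x^{1-\gamma}\le3x^{1-\gamma}$. The weight is subadditive, so $\|F^2\|_{(\gamma)}\le6x^{2-\gamma}$.

Apply this repeatedly to $F=(I_S-\varepsilon_0\Sigma_{SS})/\varrho$, where $\varrho=1-\varepsilon_0^2$. We obtain $\log\|F^{2^i}\|_{(\gamma)}\le C(2-\gamma)^i$. Hence $\|(\varrho F)^{2^i}\|_{(\gamma)}\le1/2$ for some $i$ independent of $q$ and $S$. This bounds the series $J_S=\varepsilon_0\sum_{k\ge0}(\varrho F)^k$.

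By the KKT conditions, the inputs producing a given sign pattern form a convex set, on which $w=J_S(z-\lambda\operatorname{sgn}w)$ with $S$ the support. Since $w$ is continuous, summing along the segment gives the representation. The last assertions follow from the symmetry of $J$ and from $w(z-u)=0$. ∎

Let $v=J_S\operatorname{sgn}w$, where $S$ is the support of $w$. The proof above shows that $\nabla L=v$ almost everywhere.

**Lemma 6.2** *Let $\|z\|_\infty\le\log q$, $R\ge(\log q)^{2/\gamma}$ and $|j-k|\le R$. Suppose that $|z_i-\sigma_{ij}u_j|\le\lambda-1$ for all $i\ne j$ with $|i-k|\le R$. Then $w_i=0$ for all $i\ne j$ with $|i-k|\le R/2$.*

**Proof** Set $z_i'=z_i$ for $|i-k|\le R$ and $z_i'=\sigma_{ij}u_j$ otherwise. By the KKT conditions, $w(z')$ equals $u_j$ in position $j$ and zero elsewhere. For $|i-k|\le R/2$, Lemma 6.1 gives

$$|(\Sigma w(z))_i-\sigma_{ij}u_j|\le2K(R/2)^{-\gamma}\log q<1.$$

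For such $i\ne j$ we get $|z_i-(\Sigma w)_i|<\lambda$, which forces $w_i=0$. ∎

We record some consequences for the next two lemmas. Let $z\sim N(m',\Sigma)$ with $\|m'\|_\infty\le\sqrt{2r\log q}+1$ and $r\ge0$. Put $\pi=q^{-(\sqrt\tau-\sqrt r)_+^2}$. The event $\|z\|_\infty>\log q$ has probability smaller than any power of $q$. All integrands below grow polynomially in $q$ and $\|z\|_\infty$, so we discard this event.

Uniformly in $i$ and $\epsilon\in(0,1)$,

$$\Pr(w_i\ne0)\le\pi q^{o(1)},\qquad \Pr\big(\big||z_i|-\lambda\big|\le\epsilon\big)\le\epsilon\pi q^{o(1)}.\tag{9}$$

For the first bound, Lemma 6.2 shows that $w_i\ne0$ requires some $|z_l|>\lambda-1$ within distance $(\log q)^{2/\gamma}$ of $i$. The second follows from the normal density.

Define $\Lambda_k=\sum_{i\ne k}|\sigma_{ik}|1\{w_i\ne0\}$ and

$$\mathcal E_k=|w_k-u_k|+|(\Sigma w)_k-u_k|+|v_k-\operatorname{sgn}u_k|+|(\Sigma v)_k-\operatorname{sgn}u_k|.$$

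Then $\mathcal E_k\le C\log q$, and for $\epsilon\in(0,1)$,

$$\mathcal E_k\le C\epsilon^{-1}\Lambda_k\log q+4\cdot1\big\{\big||z_k|-\lambda\big|\le\epsilon\big\}.\tag{10}$$

Indeed, $w_k=\eta_\lambda(z_k-b)$, where $b=\sum_{i\ne k}\sigma_{ik}w_i$ satisfies $|b|\le K\Lambda_k\log q$. This bounds the first two terms. Since $(\Sigma v)_k=\operatorname{sgn}w_k$ on the support and $v_k=0$ off it, both $v_k$ and $(\Sigma v)_k$ are within $K\Lambda_k$ of $\operatorname{sgn}w_k$. Finally, $\operatorname{sgn}w_k\ne\operatorname{sgn}u_k$ requires $\big||z_k|-\lambda\big|\le|b|$.

We also write $\zeta_{ij}=\xi_i-\sigma_{ij}\xi_j$. This variable is independent of $\xi_j$ and has variance $1-\sigma_{ij}^2$.

**Lemma 6.3** *At $z=\xi$, we have $\mathbb EA\sim N$, $\mathbb EQ\sim2N/\lambda^2$, and*

$$\sqrt N\Big(\frac A{\mathbb EA}-1,\ \frac Q{\mathbb EQ}-1\Big)\to N\Big(0,\begin{pmatrix}2&3\\3&6\end{pmatrix}\Big).$$

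**Proof** *Step 1: reduction to thresholding.* Fix $k$, and let $R$ be a small positive power of $q$. Call an ordered pair $i\ne j$, both within distance $R$ of $k$, bad if either

- $|\xi_i|>\lambda$ and $|\xi_j|>\lambda$, or
- $|\xi_j|>\lambda-1$ and $|\zeta_{ij}|>\varepsilon_0\lambda-1$.

A given pair is bad with probability at most

$$4\bar\Phi\big(\lambda\sqrt{2/(2-\varepsilon_0)}\big)+4\bar\Phi(\lambda-1)\bar\Phi(\varepsilon_0\lambda-1)\le q^{-\tau-c}.$$

Suppose no pair is bad, and let $j$ maximize $|\xi_j|$ in this window. The hypothesis of Lemma 6.2 is immediate if $|\xi_j|\le\lambda-1$. Otherwise it follows from $|\xi_i-\sigma_{ij}u_j|\le|\zeta_{ij}|+(1-\varepsilon_0)\lambda$. Thus $w_k=u_k=0$ if $k\ne j$, while $\Lambda_k\le CR^{-\gamma}$ if $k=j$.

Let $I_k$ indicate that $w_k\ne0$ or $u_k\ne0$. By (9) with $r=0$,

$$\mathbb E\Lambda_kI_k\le CR^2q^{-\tau-c}+R^{-\gamma}q^{-\tau+o(1)}.$$

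Choose first $R$ and then $1/\epsilon$ to be sufficiently small powers of $q$. Then (9) and (10) give $\mathbb E(\mathcal E_k+\mathcal E_k^2)I_k\le q^{-\tau-c}$.

Let $\Delta_1=L-\|u\|_1$ and $\Delta_2=Q-\|u\|_2^2=(w-u)^T\xi-\lambda\Delta_1$. Their gradients are $v-\operatorname{sgn}u$ and $2(w-u)$, whose $k$th entries vanish when $I_k=0$. Summing over $k$ and applying the Poincaré inequality gives

$$\mathbb E|\Delta_l|+\operatorname{Var}\Delta_l\le Nq^{-c},\qquad l=1,2.\tag{11}$$

With (8), this yields $\lambda\mathbb EL\sim N$ and $\mathbb EQ\sim2N/\lambda^2$.

*Step 2: the thresholded sums.* For $(g_1,g_2)\ne0$, let $\psi=g_1\lambda|\eta_\lambda|+g_2\lambda^2\eta_\lambda^2/2$. By (8), $\mathbb E|\psi(\xi_1)|^k\le CN/q$ for $1\le k\le3$, $\mathbb E\psi'(\xi_1)^2\le C\lambda^2N/q$, and

$$(q/N)\operatorname{Var}\psi(\xi_1)\to2g_1^2+6g_1g_2+6g_2^2.\tag{12}$$

Let $\Sigma^{(R)}$ be $\Sigma$ banded at $R$, and put $\epsilon=C_1R^{-\nu}$. Write $\xi=\xi'+\xi''$ with independent Gaussian summands whose covariances are $\Sigma^{(R)}-\epsilon I$ and $\Sigma-\Sigma^{(R)}+\epsilon I$. Both are positive semidefinite, and the second has norm at most $2\epsilon$.

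The variables $\psi_j=\mathbb E\{\psi(\xi_j)\mid\xi'\}$ depend only on $\xi'_j$, so they are $R$-dependent. The Poincaré inequality conditional on $\xi'$ gives

$$\mathbb E\Big[\sum_j\{\psi(\xi_j)-\psi_j\}\Big]^2\le C\epsilon\lambda^2N=o(N),$$

and likewise $\operatorname{Var}\psi_j=\operatorname{Var}\psi(\xi_j)+o(N/q)$.

The correlations of $\xi'$ are at most $1-\varepsilon_0/2$ in absolute value. The inequalities of Nelson and Jensen therefore give $|\operatorname{Cov}(\psi_i,\psi_j)|\le C(N/q)^{1+c}$ for $i\ne j$. If $R$ is a small enough power of $q$, these covariances sum to $o(N)$, and the Chen–Shao bound is $O(R^2/\sqrt N)=o(1)$.

Hence the centered sum $\sum_j\psi(\xi_j)$, divided by $\sqrt N$, is asymptotically normal with variance (12). The lemma follows from (11), the Cramér–Wold device and $A=\lambda L+Q$, since $Q-\mathbb EQ=O_p(\sqrt N/\lambda^2)$. ∎

**Lemma 6.4** *Under the alternatives of Theorem 3.2, let $F_1=L$ and $F_2=Q$. For $k=1,2$, the increment $F_k(z)-F_k(\xi)$ is $\tilde O_p(q^e)$. If $e>0$, it equals $s\,\mathbb EU^k\{1+o_p(1)\}$.*

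**Proof** Let $S_0$ be the support of $\theta$. Separation and A2 give $\|m\|_\infty\le\mu+1$. They also give $|m_i-\sigma_{ij}\theta_j|\le q^{-c}$ for $j\in S_0$ and $|i-j|\le q^\delta/2$.

Evaluate all quantities at $z^t=\xi+tm$, $0\le t\le1$. For such $i\ne j$,

$$z_i^t-\sigma_{ij}u_j=\zeta_{ij}+\sigma_{ij}(z_j^t-u_j)+o(1),\qquad |z_j^t-u_j|=\min(|z_j^t|,\lambda).$$

Each of the four variables $\pm\zeta_{ij}\pm\sigma_{ij}\xi_j$ is standard normal. Therefore

$$\Pr(|z_i^t-\sigma_{ij}u_j|>\lambda-1)\le\min\big[4\bar\Phi\{\lambda-(1-\varepsilon_0)\mu-2\},\,2\bar\Phi(\varepsilon_0\lambda-2)\big]\le\pi q^{-c}.$$

Here we use the first bound when $r\le\tau$ and the second otherwise.

Apply Lemma 6.2, centered at $j$, to the terms of $\Lambda_j$ with $|i-j|\le R/2$, and apply (9) to the others. This gives

$$\mathbb E\Lambda_j\le CR\pi q^{-c}+R^{-\gamma}\pi q^{o(1)}.$$

Choosing $R$ and $\epsilon$ as in Step 1 above, we obtain $\mathbb E\mathcal E_j\le\pi q^{-c}$ uniformly in $t$ and $j\in S_0$.

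Since $m=\Sigma\theta$, almost surely and for almost every $t$,

$$\frac{dL(z^t)}{dt}=\sum_{j\in S_0}\theta_j(\Sigma v)_j,\qquad \frac{dQ(z^t)}{dt}=2\sum_{j\in S_0}\theta_j(\Sigma w)_j.$$

Replace $(\Sigma v)_j$ by $\operatorname{sgn}u_j$ and $(\Sigma w)_j$ by $u_j$, and integrate over $t$. The expected error is at most $2\mu s\pi q^{-c}$, so

$$F_k(z)-F_k(\xi)=\sum_{j\in S_0}\frac{\theta_j}{m_j}\big\{|\eta_\lambda(z_j)|^k-|\eta_\lambda(\xi_j)|^k\big\}+O_p(q^{e-c}).$$

The terms in $\xi_j$ have total mean $sq^{-\tau+o(1)}\le q^{e-c}$. Because $m_j=\theta_j+O(q^{-c})$, the terms in $z_j$ have total mean $s\,\mathbb EU^k\{1+o(1)\}=q^{e+o(1)}$. Their sum has variance at most $q^{e+o(1)}$ by the Poincaré inequality. The inequalities of Markov and Chebyshev now give the two claims. ∎

**Lemma 6.5**

- *(i) For any $\theta$, $\|\hat w-w\|_2=O_p(a_n)\|w\|_2$, $A_n=A\{1+O_p(a_n)\}$ and $Q_n=Q\{1+O_p(a_n)\}$. On $\{w\ne0\}$, $T_n^{-1/2}=T^{-1/2}+O_p(a_n)$.*
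- *(ii) Suppose that $\|m_S\|_2^2\le(N+|S|)\log^2q$ for every $S$. Standardize $T_n^*$, $A_n^*$ and $Q_n^*$ as in the proof of Theorem 3.1. Then the conditional distribution of each given $\mathbf Y$ converges to $N(0,1)$ in probability.*

**Proof** (i) By Bernstein's inequality, all entries of the residual covariance matrix are within $O_p\{(\log q/n)^{1/2}\}$ of those of $\Sigma$. After banding, the maximum absolute row sum of $\tilde\Sigma-\Sigma$ is $O_p(a_n)$. The KKT conditions give $\hat w=w\{z-(\tilde\Sigma-\Sigma)\hat w\}$. By Lemma 6.1,

$$\|\hat w-w\|_k=O_p(a_n)\|w\|_k,\qquad k=1,2.\tag{13}$$

This gives the claim for $Q_n$. Since $\|z-\Sigma w\|_\infty\le\lambda$, it also gives $|A_n-A|=O_p(a_n)(Q+\lambda L)$.

For the denominator, write

$$G(I-P_0)\mathbf Y\hat w=G(I-P)\mathbf Ew+G(I-P)\mathbf Y(\hat w-w)+Gd\,A_n.\tag{14}$$

By A1, $\|G\|_2=O(n^{-1/2})$, $\operatorname{tr}\{G^2(I-P)\}=1+O(1/n)$ and $\operatorname{tr}G^4=O(1/n)$. The matrix $(I-P)\mathbf E$ is independent of $z$. Hence the first term has norm $Q^{1/2}\{1+O_p(n^{-1/2})\}$. The columns of $G(I-P)\mathbf Y$ have maximum norm $O_p(1)$, so the second term is $O_p(a_nL)$. The third is $O_p(n^{-1/2}A)$. Divide by $A_n$, and use $Q^{1/2}\le L\le A/\lambda$ and $n^{-1/2}\le a_n$.

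(ii) Write

$$\mathbf Y^*=P_0\mathbf Y+D\mathbf E+\mathbf W,\qquad \mathbf W=D(dm^T-P_0\mathbf E).$$

The term $P_0\mathbf Y$ does not affect the statistics. Given $D$, the matrix $D\mathbf E$ is a null data set. Put $\xi^*=\mathbf E^TDd$ and $w^\circ=w(\xi^*)$. We first show that $\mathbf W$ is negligible.

Let $b_j=|m_j|+\|P_0\mathbf E_j\|_2$, where $\mathbf E_j$ is the $j$th column. Since $\max_j\|P_0\mathbf E_j\|_2=O_p(\sqrt{\log q})$, we have $\|b_S\|_2=\tilde O_p(\sqrt{N+|S|})$ uniformly in $S$. Moreover,

$$\|\mathbf W_j\|_2\le b_j,\qquad |z_j^*-\xi_j^*|\le b_j\|PDd\|_2,\qquad \mathbb E\|PDd\|_2^2=\sum_id_i^2P_{ii}\le C_0/n.$$

In particular, $\|z^*-\xi^*\|_\infty=o_p(1)$.

The columns of $(I-P)\mathbf W$ lie in the range of $(I-P)D\mathbf X$, which has dimension at most $p$ and depends only on $D$. The projections of the columns of $D\mathbf E$ onto this range have maximum norm $O_p(\sqrt{\log q})$. Thus $\mathbf W$ changes the entries of the residual covariance matrix by $\tilde O_p(N/n)=o_p(n^{-1/2})$, and (13) also holds for the bootstrap sample.

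Now consider any input $z'$ with $\|z'-\xi^*\|_\infty\le1$. An active coordinate satisfies $|z_k'|\ge\lambda-1$ or $|(\Sigma w(z'))_k|\ge1$. By Lemma 6.1, the number of active coordinates is therefore at most

$$C\sum_k(|\xi_k^*|-\lambda+3)_+=\tilde O_p(N).$$

The representation in Lemma 6.1 and the Cauchy–Schwarz inequality give $\|w(z^*)-w^\circ\|_1=\tilde O_p(N/\sqrt n)$. With (13) and A3,

$$\|\hat w^*-w^\circ\|_1=\tilde O_p(Na_n)=O_p(q^{-c}).$$

Also $\sum_jb_j|w_j^\circ|=\tilde O_p(N)$. It follows that $A_n^*=A(\xi^*)+O_p(q^{-c})$. Since $Q_n^*=A_n^*-\lambda\|\hat w^*\|_1$, we also have $Q_n^*=Q(\xi^*)+O_p(q^{-c})$.

The decomposition (14), applied with $D\mathbf E$ and $w^\circ$, has the extra term $G(I-P)\mathbf Ww^\circ$, of norm $\tilde O_p(N/\sqrt n)$. The norm of the whole expression is thus $Q(\xi^*)^{1/2}+O_p(q^{-c})$. Hence $(T_n^*)^{-1/2}=T(\xi^*)^{-1/2}+O_p(q^{-c}/N)$. Each standardized bootstrap statistic is therefore within $o_p(1)$ of the corresponding function of $\xi^*$.

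Finally, let $f$ indicate that one of these functions is at most $t$. Then $\mathbb E\{f(\xi^*)\mid\mathbf Y\}$ has mean $\Phi(t)+o(1)$ by Lemma 6.3. Given two independent sign matrices $D$ and $D'$, the two versions of $\xi^*$ are jointly Gaussian with marginal law $N(0,\Sigma)$ and cross-covariance $(d^TDD'd)\Sigma$. Gebelein's inequality gives

$$\operatorname{Var}\mathbb E\{f(\xi^*)\mid\mathbf Y\}\le\mathbb E|d^TDD'd|\le\Big(\sum_id_i^4\Big)^{1/2}\to0.$$

This proves the conditional limit for the functions of $\xi^*$. By Markov's inequality, the $o_p(1)$ errors are also negligible conditionally on $\mathbf Y$. ∎
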